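\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\safe}{\mathcal{C}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Var}{Var}

\title{A Lipschitz Threshold for the Sample Complexity of\\
Physics-informed Risk Probability Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Physics-informed risk estimation combines Monte Carlo rollouts with a partial differential equation to predict a safety probability at every state, horizon and system parameter. We ask how few rollouts any such method can use. We consider diffusions with identity noise on a fixed time interval, whose bounded drift is known up to $p$ linear coefficients, and rollouts that report only whether the system stayed safe. If the basis functions of the drift are Lipschitz and the state dimension $d$ is fixed, the worst-case number of adaptively chosen rollouts needed for small uniform error $\eps$ is of order $p^2/\eps^2$, up to logarithms. If they are only $\alpha$-H\"older with $\alpha<1$, no bound $\mathrm{poly}(p)/\eps^2$ holds, even in the plane. More precisely, for fixed $d\ge2$, $\eps=p^{-L}$ with fixed $L>1$, and large $p$, the optimal number is $\eps^{-2}p^{\log_R L+O(1)}$, where $R=2/(1-\alpha)$ and the $O(1)$ term lies in $[-1,5]$. We also show that $\widetilde O(p^3/\eps^4)$ adaptive rollouts suffice independently of $d$, whereas fixing the training parameters in advance can require $\Omega(p^d)$ rollouts at an accuracy that depends only on $d$. All bounds count rollouts and not computation.
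\end{abstract}

\noindent\textbf{Keywords:} Risk probability estimation; physics-informed learning; sample complexity; lower bounds.

\section{Introduction}

A safe controller may need the long-term risk of a system at any state and under any operating condition. Wang and Nakahira (2023) proposed the Physics-Informed Probability Estimator (PIPE) to learn this whole map at once. PIPE fits a neural network to Monte Carlo (MC) estimates and to the partial differential equation (PDE) that the risk satisfies. In their experiments it needs fewer rollouts than MC and predicts well at unseen states and system parameters. Their error bound is stated in terms of population losses, so it leaves open how small the number of rollouts can be.

If the PDE and its boundary conditions are known exactly, rollouts carry no new information. We therefore let $p$ coefficients of the drift be unknown and keep the type of data that PIPE uses, namely whether each rollout was safe. Three difficulties arise.
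\begin{itemize}
\item \textit{Hidden states.} The drift is linear in the unknown coefficients, but a safe/unsafe label shows no transitions on which to run a regression. Its mean is a nonlinear function of the coefficients.
\item \textit{No identifiability.} Different coefficients can produce equal or nearly equal risk maps, so we cannot rely on recovering them.
\item \textit{Uniform error.} Two models can nearly agree at most system parameters and differ at a few. Eliminating models from a net one at a time takes a number of rollouts exponential in $p$.
\end{itemize}

We show that the PDE overcomes these difficulties, to an extent set by the regularity of the basis functions of the drift. The setting has identity noise, bounded drift and a fixed horizon. For Lipschitz basis functions in fixed dimension, the risk map is as easy to learn as a linear function of the coefficients: the optimal number of rollouts is of order $p^2/\eps^2$ up to logarithms (Theorem~\ref{thm:lip}).

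Our main result is that this fails for every H\"older exponent $\alpha<1$. In each fixed dimension $d\ge2$, for $\eps=p^{-L}$ with fixed $L>1$ and large $p$, the optimal worst-case number $n^*$ satisfies
\[
\eps^{-2}p^{\log_R L-1}\le n^*\le \eps^{-2}p^{\log_R L+5},\qquad R=\frac{2}{1-\alpha}
\]
(Theorem~\ref{thm:holder}). The overhead over the MC cost $\eps^{-2}$ of a single point is thus a power of $p$ whose exponent grows without bound, doubly logarithmically in the accuracy. The lower bound comes from a planar system in which a cascade of oscillations hides the effect of the coefficients. The upper bound comes from a matching cascade of energy estimates. We also show that methods which fix their training parameters in advance, as PIPE does, cannot attain the Lipschitz rate when $d\ge3$ (Theorem~\ref{thm:fixed}).

\section{Related Works}

\subsection{Physics-informed risk estimation}
PIPE builds on the PDE characterization of safety in Chern et al.\ (2021). Wang, Chern and Nakahira (2024) extend it to further risk quantities and prove convergence, and Hoshino and Nakahira (2026) give residual-based error bounds for reach-avoid problems. Tepakbong et al.\ (2026) prove $L^2$ bounds for physics-informed networks with MC supervision. These analyses use the exact operator. Doum\`eche (2026) derives minimax rates for regression under an imperfect physical law, and Salmaniw and Browning (2024) study when linearly parameterized parabolic equations fail to be identifiable. We allow unknown coefficients, make no identifiability assumption, and bound the number of rollouts needed for uniform error from both sides.

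\subsection{Learning linearly parameterized dynamics}
When states are observed, dynamics that are linear in unknown coefficients can be learned efficiently (Kakade et al., 2020). The result closest to Theorem~\ref{thm:lip} is the optimal $\widetilde O(p^2/\eps^2)$ bound of Zhang, Zhang and Gu (2023) for reward-free exploration in linear mixture Markov decision processes, which also uses observed transitions. Our learner can choose the initial state but sees one bit per rollout. We know of no earlier bound polynomial in $p$ for this problem. The weakly coupled chain in Theorem~\ref{thm:fixed} is in the spirit of the hard systems of Tsiamis and Pappas (2021).

\subsection{Sequential design and homogenization}
Sampling where candidate models disagree is query by committee (Seung et al., 1992), which has also been used for neural PDE solvers (Musekamp et al., 2024). We combine it with exponential weights (Cesa-Bianchi and Lugosi, 2006) and analyze it with the Christoffel function, a standard tool in least squares (Cohen and Migliorati, 2017). The lower bound $p^2/\eps^2$ is the usual one for linear responses (Lattimore and Szepesv\'ari, 2020).

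In ridge bandits, a response $(\theta^\top\lambda)^k$ costs about $p^k$ samples (Huang et al., 2021; Rajaraman et al., 2023), and we use the same hidden-direction argument. A risk map cannot be prescribed freely, however, and Theorem~\ref{thm:upper} shows that the PDE excludes such responses at constant amplitude for large $k$. Our contribution is to find the amplitudes at which they become possible. The construction iterates the mechanism of stochastic Stokes drift (Jansons and Lythe, 1998), and its analysis uses correctors from periodic homogenization (Bensoussan et al., 1978).

\section{Problem Formulation}

Let $\ball^p$ be the closed Euclidean unit ball of $\R^p$, with $p\ge2$. We consider the system
\begin{equation}\label{eq:sde}
dX_t=f_\theta(X_t,\lambda)\,dt+dw_t,\qquad f_\theta(x,\lambda)=f_0(x,\lambda)+\Psi(x,\lambda)\theta ,
\end{equation}
where $X_t\in\R^d$ and $w$ is a standard Brownian motion. The system parameter $\lambda$ lies in an arbitrary set $\Lambda$ and is chosen by the experimenter. It may, for instance, index feedback controllers. The function $f_0$ and the $d\times p$ matrix $\Psi$ of basis functions are known, and $\theta\in\ball^p$ is unknown. The safe set $\safe=\{\phi>0\}$ is known, where $\phi\in C^1(\R^d)$ and $\nabla\phi\ne0$ on $\{\phi=0\}$.

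We write $|\cdot|$ for the Euclidean (Frobenius) norm of a vector, matrix or tensor. Fix $B\ge1$ and $\alpha\in[0,1]$. We assume that $f_0$ and $\Psi$ are locally Lipschitz in $x$, with no bound on the constants, and that
\begin{equation}\label{eq:class}
|f_0(x,\lambda)|\le B,\qquad |\Psi(x,\lambda)|\le B,\qquad |\Psi(x,\lambda)-\Psi(y,\lambda)|\le 2B|x-y|^\alpha .
\end{equation}
For $\alpha=0$ the last condition is automatic. We call $(\phi,\Lambda,f_0,\Psi)$ an \emph{instance}.

\begin{definition}[Risk map]
Let $\tau$ be the first exit time from $\safe$. For a query $q=(x,t,\lambda)\in\safe\times(0,1]\times\Lambda$, let
\[
F_\theta(q)=\pr_{\theta,\lambda}(\tau>t\mid X_0=x).
\]
We write $\|F\|=\sup_q|F(q)|$. A \emph{rollout} at $q$ runs \eqref{eq:sde} with fresh noise and returns the indicator of $\{\tau>t\}$.
\end{definition}

\begin{definition}[Rollout complexity]
A method is \emph{$\eps$-accurate} for an instance if, for every $\theta\in\ball^p$, its output satisfies $\|\hat F-F_\theta\|\le\eps$ with probability at least $2/3$. It knows the instance, may randomize, and may choose each query using earlier outcomes. Let $n^*_\alpha(p,\eps)$ be the least $n$ such that every instance satisfying \eqref{eq:class} has an $\eps$-accurate method with at most $n$ rollouts. We suppress the dependence on $d$ and $B$.
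\end{definition}

\begin{remark}
Another fixed horizon or a constant scalar noise level reduces to this setting by rescaling, which changes $B$. Replacing $\phi$ by $-\phi$ covers recovery probabilities. All our lower bounds remain true if a rollout reveals $\min(\tau,1)$, and hence its labels at all horizons.
\end{remark}

\section{Proposed Method}\label{sec:method}

We first recall the PDE, then state the inequality on which the method rests, and then describe the method.

Fix $\lambda$ and extend $F_\theta$ by zero outside $\safe$. The following facts are classical (Friedman, 1975; see also Chern et al., 2021). The function $F_\theta$ is continuous on $\R^d\times(0,1]$ and tends to $1$ on $\safe$ as $t\downarrow0$. On $\safe\times(0,1]$ it is $C^{2,1}$ and solves $W_\theta F_\theta=0$, where
\[
W_\theta u=\partial_tu-\tfrac12\Delta u-f_\theta\cdot\nabla u .
\]

Suppose that a weighted committee of models has small variance at every query. For a general function class, each member could still be far from the mean at a query of its own. The PDE limits how far. For an integer $s\ge1$, put
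\[
\kappa_s=1-\Big(\frac{1-\alpha}{2}\Big)^{s}\in[\tfrac12,1].
\]

\begin{theorem}\label{thm:var}
Assume \eqref{eq:class}. Let $\nu$ be a finitely supported probability measure on $\ball^p$, let $\bar F=\E_{\xi\sim\nu}F_\xi$, and let $0<\delta\le1$. If $\Var_{\xi\sim\nu}F_\xi(q)\le\delta^2$ for every $q$, then
\[
\E_{\xi\sim\nu}\|F_\xi-\bar F\|^2\le C_0\,p^s\,\delta^{2\kappa_s}.
\]
The constant $C_0\ge1$ depends only on $s,\alpha,B,d$, and it does not depend on $d$ if $\alpha=0$.
\end{theorem}

Set $\eps_1=\eps/10$ and $\delta=(\eps_1^2/(2C_0p^s))^{1/(2\kappa_s)}\le\eps_1$. Let $\net\subset\ball^p$ be a $\delta/(2B)$-net with $|\net|\le(1+4B/\delta)^p$, and put
\[
n_1=\lceil128\,\delta^{-2}\log(10|\net|)\rceil,\qquad J=\lceil\log_2(10|\net|)\rceil .
\]
Start with weight $1$ on each point of $\net$ and with an empty list. Let $\nu$ denote the current normalized weights. Repeat the following until all weights vanish, $n_1$ rollouts have been used, or the list has $J$ entries.
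\begin{enumerate}
\item If some $q$ has $\Var_\nu F_\xi(q)>\delta^2$, run one rollout at $q$. Given its label $y$, multiply the weight of each $\xi$ by $\exp(-(y-F_\xi(q))^2/16)$.
\item Otherwise, append $\bar F$ to the list and give weight zero to every $\xi$ with $\|F_\xi-\bar F\|\le\eps_1$.
\end{enumerate}
Then prune the list. While two entries differ by more than $8\eps_1$ at some $q$, average $\lceil\log(20J)/(8\eps_1^2)\rceil$ new rollouts at $q$ and discard the entry farther from this average. Output any remaining entry, or an arbitrary map if the list is empty.

The method uses an exponentially large net and exact PDE solutions. Its purpose is to establish how many rollouts suffice.

\section{Performance Analysis}

We first bound the cost of the method. We then give lower bounds for all adaptive methods, and a stronger one for methods with fixed training parameters.

\begin{theorem}\label{thm:upper}
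Assume \eqref{eq:class}. For every integer $s\ge1$ and $0<\eps\le1/2$, the method of Section~\ref{sec:method} is $\eps$-accurate and uses at most
\[
C\,p\,\big(p^s/\eps^2\big)^{1/\kappa_s}\log^2(p/\eps)
\]
rollouts, where $C$ depends only on $s,\alpha,B,d$. If $\alpha=0$, then $C$ does not depend on $d$. In particular, $C(B)\,p^3\eps^{-4}\log^2(p/\eps)$ rollouts suffice in every dimension.
\end{theorem}

\begin{theorem}[Lipschitz basis functions]\label{thm:lip}
There are absolute constants $c,\eps_0>0$ such that, for all $d\ge1$ and $\eps\le\eps_0$,
\[
c\,p^2\eps^{-2}\le n^*_1(p,\eps)\le C(B,d)\,p^2\eps^{-2}\log^2(p/\eps).
\]
The lower bound holds for every $\alpha\in[0,1]$.
\end{theorem}

\begin{theorem}[H\"older basis functions]\label{thm:holder}
Fix $\alpha\in[0,1)$, $d\ge2$, $B\ge1$ and $L>1$, and let $R=2/(1-\alpha)$. For all sufficiently large $p$ and $\eps=p^{-L}$,
\[
\eps^{-2}p^{\log_RL-1}\le n^*_\alpha(p,\eps)\le\eps^{-2}p^{\log_RL+5}.
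\]
\end{theorem}

\begin{theorem}[Fixed training parameters]\label{thm:fixed}
For every $d\ge2$ there are $\eps_d,c_d>0$ with the following property. For every $p\ge2$ there is an instance with $\alpha=B=1$ on which every $\eps_d$-accurate method that chooses the parameters $\lambda_1,\dots,\lambda_n$ of its rollouts before seeing data has $n\ge c_d\,p^d$. This holds even if initial states and horizons are chosen adaptively.
\end{theorem}

The proofs are in Appendix~\ref{app}. Since $L$ is arbitrary, Theorem~\ref{thm:holder} excludes every bound $Cp^k\eps^{-2}\log^k(1/\eps)$ when $\alpha<1$ and $d\ge2$. By Theorem~\ref{thm:upper}, a polynomial in $p$ becomes possible once $\eps^{-2}$ is replaced by $\eps^{-2-\eta}$, for any fixed $\eta>0$. Lipschitz continuity is therefore the exact point of the H\"older scale at which the MC rate is attainable with polynomial overhead. Theorem~\ref{thm:fixed} shows that the exponent of $p$ must grow with $d$ if the training systems are fixed, while adaptive selection keeps it at $2$ for Lipschitz basis functions.

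\section{Examples}

We describe the three systems behind the lower bounds. In each, $f_0=0$, the safe set is $\{x_1>0\}$, and the drift is smooth in $x$ and bilinear in $(\theta,\lambda)$.

\subsection{Constant drift}\label{sec:const}
Let $\Lambda=\ball^p$ and $f_\theta=(\theta^\top\lambda)e_1$. This is the benchmark of Wang and Nakahira (2023), with the scalar drift replaced by an unknown linear function of a vector parameter. It gives the lower bound of Theorem~\ref{thm:lip}.

\subsection{A planar cascade}\label{sec:cascade}
Fix $\alpha<1$, $R=2/(1-\alpha)$, an integer $s\ge1$ and a large number $M$. Define the frequencies
\begin{equation}\label{eq:freq}
k_j=\big\lceil M^{R^{s+1-j}-1}\big\rceil,\qquad j=1,\dots,s+1,
\end{equation}
so that $k_{s+1}=1$. Let $\zeta$ be a fixed smooth nondecreasing function that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $0<\mu\le c_*k_1^{-\alpha}$, put
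\[
a(y)=\mu\cos\big((k_1+\dots+k_s)y\big),\qquad b(y)=-c_*\sum_{j=1}^sk_j^{-\alpha}\sin(k_jy).
\]
Let $\Lambda=\ball^p$ and $\Psi(x,\lambda)=g(x)\lambda^\top$, where $g(x)=(\zeta(x_1)a(x_2),b(x_2),0,\dots,0)^\top$. Writing coordinates as superscripts and $z=\theta^\top\lambda$, the system is
\begin{equation}\label{eq:cascade}
dX^1=z\,\zeta(X^1)\,a(X^2)\,dt+dw^1,\qquad dX^2=z\,b(X^2)\,dt+dw^2 .
\end{equation}
Since $|\sin u-\sin v|\le2|u-v|^\alpha$, we can fix $c_*\in(0,1]$, depending only on $s$ and $\zeta$, so that \eqref{eq:class} holds with $B=1$.

The idea is as follows. The drift normal to the boundary oscillates so fast that the noise averages it out. Each further power of $z$ lets the tangential drift $b$ cancel one frequency of $a$, and a net normal drift first appears at order $z^{s+1}$. The frequencies are chosen so that the lower orders are no more visible than this term at $|z|=1/M$. With $M$ close to $\sqrt p$, a learner who does not know the direction of $\theta$ cannot reach larger values of $|z|$.

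\subsection{A weakly coupled chain}\label{sec:chain}
Let $k=\lfloor p/2\rfloor$, $\Lambda=\ball^k$ and $\theta=(\theta',\theta'')\in\R^k\times\R^k$, leaving one coefficient unused if $p$ is odd. Let
\[
dX^i=\frac{\lambda^\top\theta'}{\sqrt d}\tanh(X^{i+1})\,dt+dw^i\quad(i<d),\qquad dX^d=\frac{\lambda^\top\theta''}{\sqrt d}\,dt+dw^d .
\]
This satisfies \eqref{eq:class} with $\alpha=B=1$. The labels reveal little about $\theta''$ unless $\lambda$ is aligned with $\theta'$, which a fixed design cannot arrange.

\section{Conclusion}

We determined the worst-case number of safe/unsafe rollouts needed to learn a full risk map of \eqref{eq:sde} in fixed dimension. For Lipschitz basis functions the bounds match up to logarithms. For H\"older basis functions, $d\ge2$ and $\eps=p^{-L}$, they match up to an additive constant in an exponent of $p$ that grows like $\log_RL$. We have not determined that constant, nor the H\"older case in dimension one. It also remains open whether a computationally efficient method, such as PIPE with adaptively selected training systems, can attain these rates.

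\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

A. Bensoussan, J.-L. Lions and G. Papanicolaou. \emph{Asymptotic Analysis for Periodic Structures}. North-Holland, 1978.

N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

A. Chern, X. Wang, A. Iyer and Y. Nakahira. Safe control in the presence of stochastic uncertainties. \emph{IEEE CDC}, 2021.

A. Cohen and G. Migliorati. Optimal weighted least-squares methods. \emph{SMAI J. Comput. Math.}, 3, 2017.

N. Doum\`eche. Minimax rates for imperfect physics-informed regression. arXiv:2610.29532, 2026.

A. Friedman. \emph{Stochastic Differential Equations and Applications}, Vol.~1. Academic Press, 1975.

H. Hoshino and Y. Nakahira. Physics-informed reinforcement learning for stochastic reach-avoid analysis. arXiv:2608.17117, 2026.

B. Huang, K. Huang, S. Kakade, J. D. Lee, Q. Lei, R. Wang and J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. \emph{NeurIPS}, 2021.

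K. M. Jansons and G. D. Lythe. Stochastic Stokes drift. \emph{Phys. Rev. Lett.}, 81, 1998.

S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi and W. Sun. Information theoretic regret bounds for online nonlinear control. \emph{NeurIPS}, 2020.

T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

D. Musekamp, M. Kalimuthu, D. Holzm\"uller, M. Takamoto and M. Niepert. Active learning for neural PDE solvers. arXiv:2408.01536, 2024.

N. Rajaraman, Y. Han, J. Jiao and K. Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025, 2023.

Y. Salmaniw and A. P. Browning. Structural identifiability of linear-in-parameter parabolic PDEs through auxiliary elliptic operators. arXiv:2411.17553, 2024.

H. S. Seung, M. Opper and H. Sompolinsky. Query by committee. \emph{COLT}, 1992.

N. Tepakbong, H. Hu, C. Liu and X. Zhou. Taming the loss landscape of PINNs with noisy Feynman--Kac supervision: operator preconditioning and non-asymptotic error bounds. arXiv:2606.00643, 2026.

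A. Tsiamis and G. J. Pappas. Linear systems can be hard to learn. \emph{IEEE CDC}, 2021.

Z. Wang and Y. Nakahira. A generalizable physics-informed learning framework for risk probability estimation. \emph{L4DC}, 2023. arXiv:2305.06432.

Z. Wang, A. Chern and Y. Nakahira. Generalizable physics-informed learning for stochastic safety-critical systems. arXiv:2407.08868, 2024.

J. Zhang, W. Zhang and Q. Gu. Optimal horizon-free reward-free exploration for linear mixture MDPs. arXiv:2303.10165, 2023.
\par\endgroup

\appendix

\section{Proof of Theorems}\label{app}

\subsection{The variance inequality}

Fix $\lambda$, $x_0\in\safe$ and $t_0\in(0,1]$. Let $\Gamma(\cdot,t)$ be $e^{-8B^2t}$ times the Gaussian density with mean $x_0$ and covariance $(t_0-t)I$, and write
\[
\avg{h}=\int_0^{t_0}\!\!\int_{\safe}\Gamma\,h\,dy\,dt .
\]
Then $\avg{1}\le1$ and $\int_0^{t_0}\!\int_{\R^d}|\nabla\Gamma|\le\int_0^1\sqrt{d/r}\,dr=2\sqrt d$. We begin with an energy estimate.

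\begin{lemma}\label{lem:energy}
Let $u=\sum_\xi a_\xi F_\xi$ be a finite linear combination with $\xi\in\ball^p$, and let $\theta\in\ball^p$. For almost every $t<t_0$, the function $u(\cdot,t)$ lies in $H^1_{\rm loc}(\R^d)$ and has gradient $\mathbf 1_\safe\nabla u$. Moreover,
\begin{equation}\label{eq:energy}
e^{-8B^2}u(x_0,t_0)^2+\tfrac12\avg{|\nabla u|^2}\le\Big(\sum_\xi a_\xi\Big)^2+2\avg{u\,W_\theta u}.
\end{equation}
In particular, $\avg{|\nabla F_\xi|^2}\le2$.
\end{lemma}

\begin{proof}
Let $\Upsilon$ be an even $C^2$ function that vanishes near $0$, with $\Upsilon''$ nondecreasing on $[0,\infty)$ and at most $2$. Then $0\le\Upsilon(r)\le r^2$ and $|\Upsilon'(r)|\le|r|\Upsilon''(r)$. Since $u$ is continuous and vanishes outside $\safe$, the function $\Upsilon(u)$ is $C^{2,1}$ on all of $\R^d\times(0,1]$. In $\safe$ it satisfies
\[
(\partial_t-\tfrac12\Delta)\Upsilon(u)=\Upsilon'(u)\,(f_\theta\cdot\nabla u+W_\theta u)-\tfrac12\Upsilon''(u)|\nabla u|^2 .
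\]
For $0<t_1<t_0$, apply It\^o's formula to $e^{-8B^2(t_0-r)}\Upsilon(u(x_0+w_r,t_0-r))$ on $0\le r\le t_0-t_1$.

First take $u=F_\xi$ and $\theta=\xi$. Since $|f_\theta|\le2B$, the right side above is at most $8B^2-\frac14\Upsilon''(u)|\nabla u|^2$. Stopping at the exit from a large ball and using monotone convergence gives $\avg{\Upsilon''(u)|\nabla u|^2}\le4+32B^2$. Let $\Upsilon''$ increase to $2$ on $\R\setminus\{0\}$. As $\nabla u=0$ almost everywhere on $\{u=0\}\cap\safe$, we obtain $\avg{|\nabla F_\xi|^2}<\infty$.

For general $u$, all terms are now integrable and the stochastic integral is a martingale. Letting $\Upsilon(r)\to r^2$ and $t_1\downarrow0$, dominated convergence gives
\[
e^{-8B^2t_0}u(x_0,t_0)^2+\avg{|\nabla u|^2+8B^2u^2}\le\Big(\sum_\xi a_\xi\Big)^2+2\avg{u\,(f_\theta\cdot\nabla u+W_\theta u)}.
\]
Since $2|u\,f_\theta\cdot\nabla u|\le\frac12|\nabla u|^2+8B^2u^2$, this proves \eqref{eq:energy}. Finally, the $C^1$ functions $\Upsilon'(u)/2$ converge to $u$, and for almost every $t$ their gradients converge to $\mathbf 1_\safe\nabla u$ in $L^2_{\rm loc}(\R^d)$.
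\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
\emph{A hierarchy of equations.}
Let $\mathcal P\subset L^2(\nu)$ be the space of polynomials of degree at most $s$, restricted to the support of $\nu$. For $\theta$ in this support, let $c_\theta\in\mathcal P$ represent evaluation at $\theta$:
\[
\E_\nu[c_\theta(\xi)P(\xi)]=P(\theta)\qquad\text{for all }P\in\mathcal P .
\]
Put $K(\theta)=\|c_\theta\|_{L^2(\nu)}\ge1$. Expanding in an orthonormal basis gives $\E_\nu K^2=\dim\mathcal P\le(2p)^s$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\|F_\theta-\bar F\|\le C\,K(\theta)\,\delta^{\kappa_s}.
\end{equation}

Fix $\theta$ and $\lambda$, put $A=2^sK(\theta)\delta$, and define
\[
U_0=\E_\nu[c_\theta(\xi)F_\xi]-F_\theta,\qquad U_j=\E_\nu\big[c_\theta(\xi)\,(\xi-\theta)^{\otimes j}F_\xi\big]\quad(1\le j\le s+1).
\]
We have $\E_\nu c_\theta=1$ and $\E_\nu[c_\theta(\xi)(\xi-\theta)^{\otimes j}]=0$ for $1\le j\le s$. Thus, for $0\le j\le s$, each entry of $U_j$ is a combination of risk maps whose coefficients sum to zero. Subtracting $\bar F$ inside the expectations and applying Cauchy--Schwarz, we also get, at every state and time,
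\begin{equation}\label{eq:small}
|U_j|\le A\quad(1\le j\le s),\qquad |F_\theta-\bar F|\le A+|U_0| .
\end{equation}
Let $\psi_1,\dots,\psi_p$ be the columns of $\Psi$. Since $W_\theta F_\xi=\sum_i(\xi_i-\theta_i)\,\psi_i\cdot\nabla F_\xi$, for $0\le j\le s$ and every $I\in\{1,\dots,p\}^j$ we have
\[
W_\theta U_j[I]=\sum_{i=1}^p\psi_i\cdot\nabla U_{j+1}[I,i]=:(\Psi:\nabla U_{j+1})[I].
\]
Note that $|\Psi:\nabla U_{j+1}|\le|\Psi|\,|\nabla U_{j+1}|$.

\emph{Energy estimates.}
Put $v_j=\sup_{x,t}|U_j|<\infty$, $b_j=\avg{|\nabla U_j|^2}^{1/2}$ and $y_j=1+b_j/A$. Summing \eqref{eq:energy} over the entries gives
\begin{equation}\label{eq:hier}
e^{-8B^2}|U_j(x_0,t_0)|^2+\tfrac12b_j^2\le2\avg{U_j\cdot(\Psi:\nabla U_{j+1})},\qquad0\le j\le s .
\end{equation}
The right side is at most $2Bv_jb_{j+1}$. By Lemma~\ref{lem:energy} and Minkowski's inequality, $b_{s+1}\le2^{s+1}\sqrt2\,K(\theta)\le4A/\delta$. Taking $j=s$ gives
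\begin{equation}\label{eq:top}
y_s\le C\delta^{-1/2}.
\end{equation}
Let $\beta=(1-\alpha)/2$. We claim that
\begin{equation}\label{eq:step}
|U_j(x_0,t_0)|^2+b_j^2\le C\big(v_jA\,y_{j+1}^{2\beta}+A^2\big),\qquad0\le j\le s-1 .
\end{equation}
For $\alpha=0$ this follows from the bound $2Bv_jb_{j+1}$, with $C$ independent of $d$.

For $\alpha>0$, let $\Psi_\ell$ be a mollification of $\Psi$ at scale $\ell\in(0,1]$. It satisfies $|\Psi_\ell|\le B$, $|\Psi-\Psi_\ell|\le2B\ell^\alpha$ and $|\operatorname{div}\Psi_\ell|\le C\ell^{\alpha-1}$, where the divergence is taken column by column. The part $\Psi-\Psi_\ell$ contributes at most $C\ell^\alpha v_jb_{j+1}$ to \eqref{eq:hier}.

In the part $\Psi_\ell$, we integrate by parts over $\R^d$. This is justified by the $H^1_{\rm loc}$ statement of Lemma~\ref{lem:energy} and the decay of $\Gamma$. The derivative falls on $U_j$, on $\Psi_\ell$ or on $\Gamma$. Since $j+1\le s$, we have $|U_{j+1}|\le A$, and so
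\[
\big|\avg{U_j\cdot(\Psi_\ell:\nabla U_{j+1})}\big|\le A\big(Bb_j+C\ell^{\alpha-1}v_j+2\sqrt d\,Bv_j\big).
\]
Choose $\ell=1/y_{j+1}$ and use $2ABb_j\le\frac14b_j^2+4B^2A^2$. This proves \eqref{eq:step}.

\emph{Iteration.}
For $1\le j\le s-1$ we have $v_j\le A$, so \eqref{eq:step} gives $y_j\le Cy_{j+1}^\beta$. With \eqref{eq:top}, this yields $y_1^{2\beta}\le C\delta^{-\beta^s}$, uniformly in $(x_0,t_0)$. Now take $j=0$ in \eqref{eq:step} and the supremum over $(x_0,t_0)$. We get $v_0^2\le C(v_0A\delta^{-\beta^s}+A^2)$, and hence $v_0\le CA\delta^{-\beta^s}$. Neither $A$ nor $C$ depends on $\lambda$, so \eqref{eq:goal} follows from \eqref{eq:small}.
\end{proof}

\subsection{The upper bound and the Lipschitz case}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Girsanov's theorem and Pinsker's inequality give $\|F_\theta-F_{\theta'}\|\le B|\theta-\theta'|/2$. Let $\theta$ be the true coefficient vector and $\theta^\circ$ a nearest point of $\net$. Then $\|F_\theta-F_{\theta^\circ}\|\le\delta/4$.

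Let $Z$ be the total weight divided by the weight of $\theta^\circ$, with $Z=0$ once the latter is zero. Initially $Z=|\net|$, and $Z\ge1$ as long as $\theta^\circ$ has positive weight.

In a step of type 2, Theorem~\ref{thm:var} gives $\E_\nu\|F_\xi-\bar F\|^2\le\eps_1^2/2$. By Markov's inequality at least half the weight is removed, so $Z$ is at least halved.

A step of type 1 multiplies $Z$ by $\E_\nu e^{-\Delta_\xi/16}$, where $\Delta_\xi=(y-F_\xi(q))^2-(y-F_{\theta^\circ}(q))^2$. Put $e_\xi=F_\xi(q)-F_{\theta^\circ}(q)$. Then $|\Delta_\xi|\le2|e_\xi|$ and
\[
\E_y\Delta_\xi=e_\xi^2-2e_\xi\big(F_\theta(q)-F_{\theta^\circ}(q)\big)\ge\tfrac12e_\xi^2-\tfrac18\delta^2 .
\]
We use $e^{-u}\le1-u+u^2$ for $|u|\le1$, and $\E_\nu e_\xi^2\ge\Var_\nu F_\xi(q)>\delta^2$. The expected multiplier is then at most
\[
1-\tfrac1{64}\E_\nu e_\xi^2+\tfrac1{128}\delta^2\le e^{-\delta^2/128}.
\]

If $i$ counts rollouts and $j$ counts list entries, it follows that $Z\,2^je^{i\delta^2/128}$ is a nonnegative supermartingale. If $\theta^\circ$ has positive weight when the loop ends, then $i=n_1$ or $j=J$, and the supermartingale is at least $10|\net|$. This has probability at most $1/10$. Otherwise the list contains an entry $F^\sharp$ with $\|F^\sharp-F_\theta\|\le\eps_1+\delta/4\le2\eps_1$.

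Pruning takes fewer than $J$ rounds. By Hoeffding's inequality, with probability at least $9/10$ every average is within $2\eps_1$ of its mean. A discarded entry is more than $4\eps_1$ from the average, so $F^\sharp$ is never discarded. All remaining entries are within $8\eps_1$ of $F^\sharp$, and hence within $\eps$ of $F_\theta$.

The number of rollouts is at most $n_1+J\lceil\log(20J)/(8\eps_1^2)\rceil$. Since $\log|\net|\le Cp\log(p/\eps)$, the stated bound follows. Every instance satisfies \eqref{eq:class} with $\alpha=0$, and $s=1$ then gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
The upper bound is Theorem~\ref{thm:upper} with $\alpha=s=1$. For the lower bound we apply Assouad's argument to the system of Section~\ref{sec:const}.

Let $\Phi$ be the standard normal distribution function. Then $F_\theta(e_1,1,\lambda)=h(\theta^\top\lambda)$ with $h(z)=\Phi(1+z)-e^{-2z}\Phi(z-1)$. On $[-1,1]$ we have $h'(z)=2e^{-2z}\Phi(z-1)\ge c_0>0$. Hence $\|F_\theta-F_{\theta'}\|\ge c_0|\theta-\theta'|$.

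Let $r=20\eps/c_0\le1$, and let $\theta$ be uniform on $\{\pm r/\sqrt p\}^p$. Given the output of an $\eps$-accurate method, let $\hat\theta$ minimize $\|\hat F-F_{\hat\theta}\|$ over this cube. With probability at least $2/3$ we have $|\hat\theta-\theta|\le r/10$, so that at most $p/400$ signs are wrong. The expected fraction of wrong signs is thus at most $1/3+1/400$.

Flipping the $i$th sign changes the law of a trajectory with parameter $\lambda$ by relative entropy at most $2r^2\lambda_i^2/p$. By the chain rule, the relative entropies for the whole experiment sum over $i$ to at most $2nr^2/p$. By Pinsker's inequality, the average total variation distance is at most $r\sqrt n/p$. The expected fraction of wrong signs is therefore at least $\frac12(1-r\sqrt n/p)$. Comparing the two bounds gives $r\sqrt n/p\ge0.3$.
\end{proof}

\subsection{The planar cascade}

We use the notation of Section~\ref{sec:cascade}. In this subsection $c$ and $C$ depend only on $s$ and $\alpha$, and $M$ is sufficiently large in terms of these. Put
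\[
\Pi_j=\prod_{i<j}k_i^{-1-\alpha}\quad(1\le j\le s+1),\qquad\gamma=\mu\,\Pi_{s+1}.
\]
Since $1-\alpha=2/R\le1$, definition \eqref{eq:freq} gives
\[
k_j^{1-\alpha}\ge M^{2R^{s-j}-1}\ge Mk_{j+1}^2/4,\qquad 1\le j\le s .
\]
In particular $k_j\ge Mk_{j+1}/4$, and also $k_s\ge M$. It follows as well that $\Pi_{j+1}k_{j+1}^{-2}\ge(M/4)\,\Pi_jk_j^{-2}$. Moreover, $(1+\alpha)\sum_{i=1}^sR^i\le2R^s$. These facts give
\begin{equation}\label{eq:scales}
\mu\,\Pi_jk_j^{-2}\le C\gamma M^{j-s-1},\qquad k_1^{-\alpha}\Pi_{s+1}\ge cM^{-3R^s}.
\end{equation}

\begin{lemma}[Corrector]\label{lem:corr}
For each $z\in[-1,1]$ there is a trigonometric polynomial $\chi$ such that $r=\frac12\chi''+zb\chi'+za$ has the following properties.
\begin{enumerate}
\item If $|z|\le1/M$, then $\|\chi\|_\infty+\|\chi'\|_\infty^2+\|r\|_\infty\le C\gamma M^{-s-1}$.
\item If $z=1$, then $\|\chi\|_\infty+\|\chi'\|_\infty^2\le C\gamma/M$, and $r\ge c\gamma$ everywhere.
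\end{enumerate}
\end{lemma}

\begin{proof}
Let $D=\lceil3R^s\rceil+1>s$ and $S_1=a$. Write $\bar S_m$ for the mean of $S_m$ over a period. Let $\chi_m$ be the mean-zero periodic solution of $-\frac12\chi_m''=S_m-\bar S_m$, and let $S_{m+1}=b\chi_m'$. For $\chi=\sum_{m=1}^Dz^m\chi_m$, the terms telescope to
\begin{equation}\label{eq:r}
r=\sum_{m=1}^Dz^m\bar S_m+z^{D+1}S_{D+1}.
\end{equation}

A term $\cos(\omega y)$ of $S_m$ with $\omega\ne0$ contributes $2\omega^{-2}\cos(\omega y)$ to $\chi_m$, and it contributes
\[
\frac{c_*}{\omega}\sum_{i=1}^sk_i^{-\alpha}\big[\cos((\omega-k_i)y)-\cos((\omega+k_i)y)\big]
\]
to $S_{m+1}$. For $v\in\mathbb Z^s$, put $\omega(v)=\sum_iv_ik_i$. Define the \emph{level} of $v$ as the index of its first nonzero entry, or as $s+1$ if $v=0$. For large $M$, a vector of level $j\le s$ with entries bounded by $D+1$ has $|\omega(v)|\ge k_j/2$.

Consequently, for $m\le D+1$, the function $S_m$ is a sum over walks in $\mathbb Z^s$. Each walk starts at $(1,\dots,1)$, takes $m-1$ steps of the form $\pm e_i$, and never steps out of $0$. Its weight is $\mu$ times one factor per step. The factor is $c_*k_i^{-\alpha}/\omega(v)$ for a step $v\to v-e_i$, and its negative for a step $v\to v+e_i$. A walk ending at $v$ contributes its weight times $\cos(\omega(v)y)$. There are at most $(2s)^D$ walks.

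Every factor has absolute value at most $2/M$. A step that changes a nonzero $i$th coordinate starts at level at most $i$, so its factor has absolute value at most $2k_i^{-1-\alpha}$. A walk ending at level $j$ contains such a step for each $i<j$. For this walk,
\begin{equation}\label{eq:walk}
m\ge j\qquad\text{and}\qquad|\text{weight}|\le C\mu\,\Pi_jM^{j-m}.
\end{equation}
For $m\le D$, equations \eqref{eq:walk} and \eqref{eq:scales} give
\[
\|\chi_m\|_\infty\le C\gamma M^{\min(m,s)-s-1},\qquad\|\chi_m'\|_\infty\le C\mu\max_{j\le s}\frac{\Pi_j}{k_j}\le\frac{C\mu}{k_1}.
\]
Since $\mu\le1$, we also get $\|\chi'\|_\infty^2\le C|z|\,\mu k_1^{-2}\le C|z|\gamma M^{-s}$. This proves both bounds on $\chi$ and $\chi'$.

The means come from walks that end at $0$. By \eqref{eq:walk}, $\bar S_m=0$ for $m\le s$, and $|\bar S_m|\le C\gamma M^{s+1-m}$ for $s<m\le D$. A walk that reaches $0$ in exactly $s$ steps only decreases coordinates and stays in $\{0,1\}^s$, so its weight is positive. Keeping only the walk with steps $-e_1,\dots,-e_s$ in this order gives $\bar S_{s+1}\ge(c_*/2)^s\gamma$. Finally, $\|S_{D+1}\|_\infty\le C\mu M^{-D}\le C\gamma/M$ by \eqref{eq:scales}. Substituting these bounds in \eqref{eq:r} proves both claims about $r$.
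\end{proof}

Let $Q_x$ be the law of the time at which a standard Brownian motion started at $x>0$ hits $0$. Its density is $\varrho(x,t)=x(2\pi t^3)^{-1/2}e^{-x^2/(2t)}$. Let $H(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_2$ be the Hellinger distance. With $\vartheta=x^2/t$ we have
\[
\partial_x\varrho/\varrho=(1-\vartheta)/x,\qquad\partial_x^2\varrho/\varrho=(\vartheta^2-3\vartheta)/x^2 .
\]
Under $Q_x$, the variable $\vartheta$ is the square of a standard normal. Hence, for $x,x'\ge1$,
\begin{equation}\label{eq:fisher}
\int_0^\infty\frac{(\partial_x\varrho)^2+(\partial_x^2\varrho)^2}{\varrho}\,dt\le C,\qquad H(Q_x,Q_{x'})\le|x-x'| .
\end{equation}

\begin{lemma}[Exit-time comparison]\label{lem:hell}
Let $Y$ be a real It\^o process with $Y_0=y>0$, drift $u_t$ and variance rate $1+v_t$, where $|u_t|+|v_t|\le\eta\,\mathbf 1\{Y_t\ge1\}$. Suppose that its hitting time $\tau$ of $0$ has no atoms in $(0,\infty)$. Then the law of $\min(\tau,1)$ is within Hellinger distance $C\eta$ of the corresponding law under $Q_y$.
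\end{lemma}

\begin{proof}
Partition $(0,\infty)$ into finitely many intervals $I_i$. For $0\le t\le1$, put
\[
G_i(x,t)=Q_x(I_i-t),\qquad m_i(t)=\E[G_i(Y_t,t);\tau>t]+\pr(\tau\le t,\ \tau\in I_i).
\]
The function $G_i$ is bounded, and for $x>0$ it is smooth and solves $\partial_tG_i+\frac12\partial_x^2G_i=0$. Almost surely $\tau$ is not a finite endpoint of the partition, so on $\{\tau\le1\}$ we have $G_i(Y_t,t)\to\mathbf 1_{I_i}(\tau)$ as $t\uparrow\tau$. By It\^o's formula and bounded convergence, $m_i$ is absolutely continuous and
\begin{equation}\label{eq:mprime}
m_i'(t)=\E\big[u_t\,\partial_xG_i(Y_t,t)+\tfrac12v_t\,\partial_x^2G_i(Y_t,t);\ \tau>t\big].
\end{equation}
We use the convention $0/0=0$. By \eqref{eq:fisher} and Cauchy--Schwarz,
\[
\sum_i\frac{(\partial_xG_i)^2+(\partial_x^2G_i)^2}{G_i}\le C\qquad\text{for }x\ge1 .
\]
Applying Cauchy--Schwarz again in \eqref{eq:mprime} gives $\sum_im_i'(t)^2/m_i(t)\le C\eta^2$. For every $\epsilon>0$, the vector $(\sqrt{m_i(t)+\epsilon})_i$ therefore moves at speed at most $C\eta$. Letting $\epsilon\downarrow0$ gives
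\[
\sum_i\big(\sqrt{m_i(1)}-\sqrt{m_i(0)}\big)^2\le C\eta^2 .
\]
Here $m_i(0)=Q_y(I_i)$ and $m_i(1)=\pr(\tilde\tau\in I_i)$, where $\tilde\tau$ is the hitting time of $Y$ continued as a Brownian motion after time $1$. The Hellinger distance is the supremum of its values over finite interval partitions, and it does not increase under a measurable map. Since $\min(\tilde\tau,1)=\min(\tau,1)$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:hard}
System \eqref{eq:cascade} has the following properties.
\begin{enumerate}
\item If $|z|\le1/M$, then for every initial state the law of $\min(\tau,1)$ is within Hellinger distance $C\gamma M^{-s-1}$ of its law for $z=0$.
\item For the initial state $3e_1$, the probability $\pr(\tau>1)$ for $z=1$ exceeds that for $z=0$ by at least $c_1\gamma$, where $c_1>0$ depends only on $s$ and $\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\chi$ from Lemma~\ref{lem:corr} and put $Y=X^1+\zeta(X^1)\chi(X^2)$. In both cases $\|\chi\|_\infty\le C/M$. The map $x_1\mapsto x_1+\zeta(x_1)\chi(x_2)$ is therefore strictly increasing, and it is the identity on $(-\infty,1]$. Thus $Y$ hits $0$ at time $\tau$, and $Y\ge1$ exactly when $X^1\ge1$. By Girsanov's theorem, $\tau$ has no finite atoms. It\^o's formula gives
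\[
dY=\big[\zeta r+(z\zeta\zeta'a+\tfrac12\zeta'')\chi\big]dt+(1+\zeta'\chi)\,dw^1+\zeta\chi'\,dw^2 .
\]
In the notation of Lemma~\ref{lem:hell}, this means that
\[
|u_t-\zeta(X^1_t)\,r(X^2_t)|+|v_t|\le C\big(\|\chi\|_\infty+\|\chi'\|_\infty^2\big)\mathbf 1\{Y_t\ge1\}.
\]
Also, either $Y_0=X_0^1$, or both are at least $1$ and differ by at most $\|\chi\|_\infty$. Claim 1 now follows from Lemmas~\ref{lem:corr} and~\ref{lem:hell} and from \eqref{eq:fisher}.

For claim 2, use \eqref{eq:mprime} with the interval $(1,\infty)$, for which $G(x,t)=2\Phi(x/\sqrt{1-t})-1$. Its first two $x$-derivatives are bounded on $x\ge1$, and $\partial_xG>0$. By Lemma~\ref{lem:corr}, the difference of the two probabilities is at least
\[
c\gamma\,\E\int_0^{\min(\tau,1)}\zeta(X^1_t)\,\partial_xG(Y_t,t)\,dt-C\gamma/M .
\]
The event that $|w^1|\le1/4$ on $[0,1/4]$ has a fixed positive probability. Since $|g|\le1$, on this event both $X^1$ and $Y$ stay in $[2,4]$ during $[0,1/4]$. The expectation is therefore bounded below by a positive constant, and the claim follows for large $M$.
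\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
\emph{Upper bound.}
Apply Theorem~\ref{thm:upper} with $s=\lceil\log_RL\rceil+1\ge2$. Then $R^s\ge\max(2L,2^s)$ and $1/\kappa_s=1+1/(R^s-1)$. Apart from constants and logarithms, the bound is $p$ raised to the power
\[
1+s+2L+\frac{s+2L}{R^s-1}\le1+s+2L+\frac23+\frac43<2L+\log_RL+5 .
\]
The strict inequality absorbs the remaining factors for large $p$.

\emph{Lower bound.}
If $L<R^2$, the claim follows from Theorem~\ref{thm:lip}. Otherwise put
\[
s=\lfloor\log_RL\rfloor-1\ge1,\qquad A_0=2(2L+\log_RL),\qquad M=\sqrt{p/(A_0\log p)} .
\]
Choose $\mu$ so that $c_1\gamma=3\eps$. Since $L\ge R^{s+1}\ge2R^s$ and $M\le\sqrt p$, we have $\eps M^{3R^s}\to0$. By \eqref{eq:scales}, the requirement $\mu\le c_*k_1^{-\alpha}$ holds for large $p$.

Suppose that an $\eps$-accurate method uses $n\le\eps^{-2}p^{\log_RL-1}$ rollouts, each of which reveals $\min(\tau,1)$. Let $P_\theta$ be the law of its queries, observations and output. Let $\mathcal E$ be the event that the output is within $\eps$ of the risk map for $\theta=0$, so that $P_0(\mathcal E)\ge2/3$. For $\theta\in\{\pm p^{-1/2}\}^p$, the parameter $\lambda=\theta$ gives $z=1$. By Lemma~\ref{lem:hard}, $\|F_\theta-F_0\|\ge3\eps$, and hence $P_\theta(\mathcal E)\le1/3$.

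Call a query \emph{aligned} if $|\theta^\top\lambda|>1/M$. Let $\tilde P_\theta$ be the law of a modified experiment in which aligned queries are answered by the system with $z=0$. It agrees with $P_\theta$ on transcripts that contain no aligned query. By Lemma~\ref{lem:hard}, given any history, the next observations under $\tilde P_\theta$ and $P_0$ are within Hellinger distance $\delta_0=C\eps M^{-s-1}$. Integrating out one observation at a time shows that the Hellinger affinity of the two experiments is at least $(1-\delta_0^2/2)^n$. Their total variation distance is thus at most $\sqrt n\,\delta_0$. Splitting $\mathcal E$ according to whether an aligned query occurs, we get
\[
P_0(\mathcal E)\le P_\theta(\mathcal E)+\sqrt n\,\delta_0+P_0(\text{some query is aligned}).
\]

Average this inequality over uniform $\theta\in\{\pm p^{-1/2}\}^p$. Under $P_0$ the queries are independent of $\theta$. By Hoeffding's inequality, the last term has average at most
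\[
2ne^{-p/(2M^2)}=2np^{-A_0/2}\le2/p .
\]
Since $s+1>\log_RL-1$, we also have
\[
n\delta_0^2\le C\,p^{\log_RL-1-(s+1)}(A_0\log p)^{s+1}\longrightarrow0 .
\]
Hence $2/3\le1/3+o(1)$, which is impossible for large $p$.
\end{proof}

\subsection{Fixed training parameters}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
We use the system of Section~\ref{sec:chain}. For $u\in\{\pm k^{-1/2}\}^k$, compare $\theta_0=(u/2,0)$ with $\theta_1=(u/2,u/2)$, and put $z=u^\top\lambda/(2\sqrt d)$. Drive both systems by the same noise from the same initial state.

\emph{The risk maps differ.}
Take $\lambda=u$ and $X_0=e_1$. Then $z=1/(2\sqrt d)$, which does not depend on $p$ or $u$. Since $\tanh$ is strictly increasing, downward induction on the coordinates shows that each coordinate is strictly larger under $\theta_1$ at all positive times.

Condition on $w^2,\dots,w^d$. Under $\theta_\sigma$ we have $X^1_t=1+w^1_t+D_\sigma(t)$, with continuous functions satisfying $D_1(1)>D_0(1)$. Consider the paths $w^1$ for which $X^1$ stays positive on $[0,1]$ under $\theta_1$, while $X^1_1<0$ under $\theta_0$. They form a nonempty open set, which has positive Wiener measure. The two safety probabilities therefore differ by a positive number that depends only on $d$. Call it $3\eps_d$.

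\emph{The data are close.}
For any $\lambda$ and any initial state, the same induction shows that the $i$th coordinates differ by at most $|z|^{d-i+1}$ on $[0,1]$. The drifts of $X^1$ differ by at most $|z|^d$, and they are deterministic given $w^2,\dots,w^d$. By Girsanov's theorem and convexity, the two laws of the path of $X^1$ have relative entropy at most $z^{2d}/2$. This path determines the outcome of the rollout.

An $\eps_d$-accurate method separates $\theta_0$ from $\theta_1$ with total variation distance at least $1/3$. By Pinsker's inequality and the chain rule,
\[
\frac29\le\frac12\,\E\sum_{i=1}^n(u^\top\lambda_i)^{2d}\qquad\text{for every }u .
\]
The law of $\lambda_1,\dots,\lambda_n$ does not depend on $u$. Averaging over uniform $u$ and applying Khintchine's inequality bounds each summand by $(2d-1)!!\,k^{-d}$. Hence $n\ge c_d\,p^d$.
\end{proof}

\end{document}
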